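# Collapse Threshold and Worst-Case Error of the Generalized Jensen-Shannon Loss with Many Classes and Noisy Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalized Jensen-Shannon (GJS) loss of Englesson and Azizpour combines a bounded supervised loss with a consistency term over $M-1$ augmented views. Its authors left open why additional views hurt at high noise rates. We study this question for the population minimizer over all predictors. On a simple family of tasks with many classes, we find the exact rate $\eta$ of symmetric noise at which the minimizer jumps from the Bayes classifier to a constant classifier. We then show that this family is asymptotically the worst case. For Bayes error $\varepsilon$ and fixed label weight $\pi$, the worst-case error in the many-class limit is

$$\min\Big\{1,\ (1+o(1))\,\frac{\varepsilon\,\log M}{(1-\eta)\log\frac{1+\pi}{1-\pi}}\Big\}\qquad\text{as } M\to\infty .$$

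Finally, we show that the blow-up as $\eta\to1$ comes from the *robust* part of the loss. It also occurs when mean absolute error or generalized cross entropy is paired with the same consistency term. With plain cross entropy, the ratio to the Bayes error is bounded independently of the noise rate and the number of classes.

## 1 Introduction

Robust losses and consistency regularization are two standard defenses against noisy labels. Englesson and Azizpour [1] showed that a single divergence, GJS, provides both. They proved exact robustness only in a limit where the consistency term disappears. They also found that using more than two views lowers accuracy at high noise rates, and asked for a theoretical analysis of this effect. Our analysis starts from two observations.

Observation I: *With many classes, symmetric noise shrinks a bounded supervised loss by a factor $1-\eta$ and leaves the consistency term unchanged.*

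Observation II: *If a fraction $\delta$ of the views resemble other classes, following them can cost $\delta\log(M-1)$ in consistency.*

Together these suggest that ignoring the input eventually becomes optimal. We determine when it does, and prove that nothing substantially worse can happen. All results concern global minimizers of the population risk over all predictors. Our contributions are:

- **An exact threshold.** On an explicit family of tasks with many classes, GJS is Bayes optimal below a critical noise rate and constant above it. We give this rate in closed form for every $M\ge3$ and every label weight (Theorem 1).
- **A matching guarantee.** We bound the classification error of GJS on every task, under an explicit condition on the noise rate (Theorem 2). In the many-class limit, this determines the worst-case error under symmetric noise within a factor 7. It also gives the leading constant as $M\to\infty$, both for symmetric noise and for instance-dependent noise of rate below $1/2$ (Corollary 1).
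- **The cause.** Pair a regular convex supervised loss with the same consistency term, under symmetric noise. The ratio to the Bayes error is bounded over all noise rates and class counts if and only if the loss keeps a non-vanishing gradient on confident mistakes (Theorem 3).

## 2 The Price of Consistency under Label Noise

We first recall the known guarantees and fix notation. We then present the construction, the matching upper bound, and the comparison with other losses. All proofs are in Appendix A.

### 2.1 Background & Motivation

**Known guarantees.** Suppose the sum of a loss over the $K$ labels always lies in $[B_L,B_U]$. Theorem 1 of [1] bounds the clean excess risk of the minimizer under symmetric noise by
$$\frac{\eta(B_U-B_L)}{K-1-\eta K}.$$
For the one-view Jensen-Shannon (JS) loss and fixed $\eta$, this is $O(\log K/K)$. Proposition 4 of [1] transfers the JS bound to GJS, assuming that the clean minimizer is at least as consistent as the noisy one. Remark 1 of [1] shows that $B_U-B_L\to0$ as the label weight tends to one.

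**Motivation.** These statements concern the surrogate risk, so they leave open how much accuracy the consistency term can cost. The question matters because strong augmentations, such as crops and occlusions, sometimes make an image resemble another class.

### 2.2 Definitions

**Tasks.** A *task* consists of $K\ge2$ classes, a finite set $\mathbb X$ of views, and a finitely supported distribution of examples $(\mathcal A,Y)$. Here $Y$ is the true class and $\mathcal A$ is a distribution on $\mathbb X$. Put $m=M-1$. Given the example, the views $X_1,\dots,X_m$ are drawn independently from $\mathcal A$. We write $X=X_1$.

A predictor is any map $f:\mathbb X\to\Delta^{K-1}$. Its error and the Bayes error are
$$\operatorname{err}(f)=\Pr\big[f_Y(X)\le\max_{k\ne Y}f_k(X)\big],\qquad \varepsilon=\min_h\Pr[h(X)\ne Y].$$

**Noise.** Given the example, the observed label is drawn from a probability vector $w=w(\mathcal A,Y)$, independently of the views.

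- *Symmetric noise* has $w_Y=1-\eta$ and all other entries equal to $\beta=\eta/(K-1)$, with $\eta<1-1/K$.
- *Bounded noise* only requires $w_Y\ge1-\eta$, with $\eta<1/2$. It may be asymmetric or instance-dependent.

**Loss.** Let $p_j=f(X_j)$ and $\bar p=\frac1m\sum_jp_j$. With $H$ the Shannon entropy in nats, the consistency term is
$$I=H(\bar p)-\frac1m\sum_jH(p_j)=\frac1m\sum_jD_{\rm KL}(p_j\Vert\bar p).$$
GJS gives weight $\pi\in(0,1)$ to the one-hot label $e_y$ and weight $(1-\pi)/m$ to each prediction. Put $a=\pi/(1-\pi)$. Expanding the entropies and dividing by $1-\pi$, which does not change the minimizers, gives
$$\mathcal L=\phi(\bar p_y)+I,\qquad \phi(t)=t\log t-(a+t)\log(a+t)+(a+1)\log(a+1).\tag{1}$$
This is the decomposition in Proposition 2 of [1]. The function $\phi$ is bounded, decreasing and strictly convex on $[0,1]$, with $\phi(1)=0$ and $\phi'(t)=-\log(1+a/t)$. We write
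$$\Lambda=|\phi'(1/2)|=\log(1+2a)=\log\frac{1+\pi}{1-\pi}.$$

A *minimizer* minimizes the expected loss on the observed labels over all predictors. For $M=2$ the loss is JS, and each view is optimized separately. Under symmetric noise, the top classes of a JS minimizer are exactly the Bayes-optimal ones.

### 2.3 An Exact Collapse Threshold

Fix $\delta\in(0,1)$ and define the task $\mathcal T_K(\delta)$ as follows.

- The classes and the views are both $\{0,\dots,K-1\}$.
- Class $0$ has probability $K^{-1/2}$, and the other classes share the rest equally.
- A view of class $y$ equals $y$ with probability $1-\delta$. Otherwise it is uniform on the remaining views.

For large $K$, the Bayes classifier is the identity and $\varepsilon=\delta$.

Let $S\sim\frac1m\mathrm{Bin}(m,1-\delta)$ be the fraction of views that equal the class. Define
$$C_M=\delta\log m+\mathbb E\Big[S\log\frac1S\Big],\qquad G_M=\mathbb E\Big[S\log\Big(1+\frac{2a}S\Big)\Big],\qquad \eta^*_M=1-\frac{C_M}{G_M},$$
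where both integrands are zero at $S=0$.

**Theorem 1.** *Fix $M\ge3$, $\pi,\delta\in(0,1)$ and $\eta\in[0,1)$. For all large $K$, GJS has a unique minimizer on $\mathcal T_K(\delta)$ under symmetric noise of rate $\eta$, and the following hold.*

*(a) If $\eta<\eta^*_M$, the minimizer classifies every view $x$ as $x$. Its error is the Bayes error $\delta$.*

*(b) If $\eta>\eta^*_M$, the minimizer classifies every view as $0$. Its error is $1-K^{-1/2}$.*

*If case (b) applies to $M$, it applies to every larger $M$. It applies whenever $\delta\log(M-1)>(1-\delta)(1-\eta)\Lambda$.*

When $0<\eta_M^*<\eta$, the failure needs both the noise and the extra views. Removing either one restores Bayes optimality.

**Remark 1.** *If $0<\eta^*_M<\eta<1$, then for large $K$ the noisy minimizer has strictly smaller $\mathbb E I$ than the clean minimizer. Its clean excess risk tends to a positive constant.*

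The JS bound tends to zero as $K$ grows. Hence the consistency assumption in Proposition 4 of [1] can fail, and it cannot be dropped.

### 2.4 A Matching Upper Bound

The next theorem holds for every task and needs no realizability or consistency assumption.

**Theorem 2.** *For symmetric noise, let $\bar w=1-\eta$ and*
$$c=(1-\eta)\Lambda-\beta\log\big(1+2a(K-1)\big).$$
*For bounded noise, let $\bar w=1$ and $c=(1-2\eta)\Lambda$. If $c>0$, every GJS minimizer $f$ satisfies*
$$\operatorname{err}(f)\le\Big(1+\frac{\log m+4+\bar w\Lambda}{c}\Big)\varepsilon .$$

For $K=100$ and $\pi=1/2$, the condition $c>0$ covers all symmetric noise rates up to $0.95$.

For a given noise model, let $W_K(\varepsilon)$ be the supremum of $\operatorname{err}(f)$ over $K$-class tasks with Bayes error at most $\varepsilon$, admissible noise, and GJS minimizers $f$.

**Corollary 1.** *Fix $M\ge3$, $\pi,\varepsilon\in(0,1)$ and $\eta\in[0,1)$. For symmetric noise, put $P=\dfrac{\log m}{(1-\eta)\Lambda}$. Then*
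$$\min\{1,(1+P)\varepsilon\}\le\liminf_{K\to\infty}W_K(\varepsilon)\le\limsup_{K\to\infty}W_K(\varepsilon)\le\min\Big\{1,\Big(2+P+\frac{4P}{\log m}\Big)\varepsilon\Big\}.$$
*For bounded noise ($\eta<1/2$), the same holds with $P=\dfrac{\log m}{(1-2\eta)\Lambda}$ and with upper coefficient $1+P+\dfrac{(4+\Lambda)P}{\log m}$.*

For symmetric noise, the two sides differ by a factor of at most 7. For both noise models and fixed $\pi$, their ratio tends to one as $M\to\infty$, uniformly in $\eta$ and $\varepsilon$.

The same order holds without taking a limit in $K$.

**Proposition 1.** *Let $M\ge3$, and consider symmetric noise with $\eta>0$ and*
$$\Big(\frac{1-\eta}\beta-1\Big)\log(1+a)\ge\log(4Km).$$
*There is a $K$-class task with $\varepsilon>0$ on which every GJS minimizer satisfies*
$$\operatorname{err}(f)\ge\frac{\log m}{110\,\phi(0)\,(1-\eta)}\,\varepsilon .$$

Suppose $M\ge3$, $\eta>0$ and $1-\eta\ge c_\pi\log(KM)/K$, where $c_\pi$ is a large enough constant depending only on $\pi$. Then Proposition 1 applies, and $c\ge(1-\eta)\Lambda/2$ in Theorem 2. Throughout this range, the worst-case value of $\operatorname{err}(f)/\varepsilon$ is therefore $\Theta_\pi\big(\log M/(1-\eta)\big)$.

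### 2.5 Connection to Robust Losses

To isolate the role of the supervised term, consider
$$\mathcal L_{\psi,\lambda}=\frac1m\sum_j\psi(p_{j,y})+\lambda I,\qquad\lambda>0.$$
Here $\psi\in C^2(0,1]$ is convex and strictly decreasing, $\psi(1)=0$, and $\psi(0)$ is the limit at zero, possibly infinite. The quantity $t|\psi'(t)|$ is the size of the gradient with respect to the log-probability of the label. Many robust losses make it vanish as $t\to0$, so that confidently contradicted labels are ignored.

**Theorem 3.** *Let $M\ge3$ and consider symmetric noise with $\eta>0$.*

*(a) Suppose $t\psi'(t)\to0$ as $t\to0$. There is $c_\psi>0$, depending only on $\psi$, with the following property. For each $\eta<1$ close enough to one and all large $K$, there is a task with $\varepsilon>0$ on which every minimizer of $\mathcal L_{\psi,\lambda}$ satisfies*
$$\operatorname{err}(f)\ge\frac{c_\psi\lambda}{1-\eta}\,\varepsilon .$$

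*(b) Suppose $t|\psi'(t)|$ and $t^2\psi''(t)$ lie in $[1/B,B]$ for all $t\in(0,1]$. Then for every $K$, every $\eta\in(0,1-1/K)$ and every task, every minimizer satisfies*
$$\operatorname{err}(f)\le64B^{12}\big(1+B^3\lambda(2+\log m)\big)\,\varepsilon .$$

Call $\psi$ *regular* if $\psi'<0<\psi''$ on $(0,1]$ and $t^2\psi''(t)$ has a finite limit $\omega$ at zero. Integrating $\psi''$ shows that $t|\psi'(t)|\to\omega$ as well. So for regular $\psi$, the ratio $\operatorname{err}(f)/\varepsilon$ is bounded over all tasks, $K$ and $\eta$ **if and only if $\omega>0$**.

Part (a) covers mean absolute error [2], generalized cross entropy [3] and JS. Part (b) covers cross entropy, with $B=1$, and symmetric cross entropy [4].

## 3 Related Works

The closest work is [1], together with its empirical companion [5]. Its risk bounds extend the theory of *robust losses* in [2, 3], which remains an active subject [6, 7]. The fact that symmetric noise rescales the label-dependent part of a risk is standard [2, 8], and it underlies Observation I. We know of no earlier collapse threshold for GJS, or of matching bounds on its classification error.

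Long and Servedio [9] proved that *random noise defeats convex losses* over linear classes. Their phenomenon depends on restricting the model [10]. Here the model is unrestricted, and the failure comes from the coupling of views inside the loss.

*Jensen-Shannon consistency* is paired with cross entropy in AugMix [11], and with generalized cross entropy by Brown et al. [12]. The latter report failed training with RandAugment at 80% noise. The term $I$ is also a finite-view form of information regularization [13]. Degeneration to a nearly constant function is known for Laplacian learning with very few labels [14]. In Theorem 1, every example is labeled and a constant fraction of the labels is correct.

In the *theory of augmentation*, our finite view model is similar to that of HaoChen et al. [15]. Wei et al. [16] show that consistency can correct wrong pseudo-labels under an expansion assumption. Zheng and Teng [17] give optimization and generalization upper bounds for augmentation under label noise, using one augmented input per loss term.

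## 4 Towards an Understanding of the Reported Experiments

We ran no new experiments. This section evaluates the formulas above and compares them with the findings of [1].

**How does the tolerable noise depend on the number of views?** For $\delta=0.2$ and $\pi=1/2$, Theorem 1 gives the following thresholds.

| $M$ | 2 (JS) | 3 | 4 | 5 |
|---|---|---|---|---|
| $\eta^*_M$ | no collapse | 0.74 | 0.63 | 0.57 |

At 40% noise, all four losses are Bayes optimal. At 60% noise, $M=3$ is Bayes optimal and $M=5$ collapses. At 80% noise, only JS survives. The direction of the effect agrees with [1], where $M>3$ hurts at 60% noise.

**Is the failure an optimization problem?** Englesson and Azizpour conjectured that, for large $M$, the network finds it easier to stay near its uniform initialization. On $\mathcal T_K(\delta)$ the consistency term does take over, but it does so at the unique global optimum, so better optimization cannot help. The resulting predictions are also far from uniform, since they put most of their mass on the most frequent class.

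**Does a label weight close to one help?** It helps only logarithmically. By Corollary 1, guaranteeing $\operatorname{err}(f)\le(1+\xi)\varepsilon$ on all tasks requires $P\le\xi$, and hence
$$1-\pi\le2\,(M-1)^{-1/(\xi(1-\eta))}.$$
For $M=3$, $\eta=0.8$ and $\xi=0.1$, this means $1-\pi\le2^{-49}$.

## 5 Limitations & Future Directions

Our results describe population minimizers. They do not cover the memorization of a finite sample, which is where bounded losses and consistency are known to help. In particular, Theorem 3 does not say that cross entropy trains better networks, and an ablation in [12] finds the opposite. Balancing these two effects in one analysis is a natural next step.

The exact threshold needs $K\to\infty$, and the worst-case constant is exact only as $M\to\infty$. We leave open the exact constant for $M=3$, and the worst case when $1-\eta$ is below order $\log(KM)/K$. The agreement with experiments in Section 4 is only qualitative.

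## 6 Final Remarks

With many classes and a fixed label weight, GJS can multiply the Bayes error by a factor of order $\log M/(1-\eta)$, and by no more. The loss of accuracy can be total, and it can arrive at a sharp noise threshold. The dependence on the noise rate comes from down-weighting confident mistakes, the same property that makes the supervised loss robust on its own.

## A Proofs

We use three standard properties of $I$. It lies in $[0,\log m]$, it is jointly convex in the predictions, and it does not increase when classes are merged. In particular, the noisy risk $R(f)$ is convex in $f$. We write $\alpha=1-\eta$.

### A.1 The Collapse Threshold

We treat two kinds of noise on $\mathcal T_K(\delta)$ together. For symmetric noise, put $\zeta=0$. For the noise that replaces the label by $0$ with probability $\eta$, put $\zeta=\eta$. Define
$$Q(\gamma)=\alpha\,\mathbb E\phi(\gamma S)+\zeta\,\phi(1-\gamma)+\gamma C_M,\qquad\gamma\in[0,1].$$
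This function is continuous and strictly convex. Let $\gamma^*$ be its minimizer.

**Lemma 1.** *The GJS minimizer $f$ on $\mathcal T_K(\delta)$ is unique. As $K\to\infty$, uniformly in $x\ne0$,*
$$f_x(x)\to\gamma^*,\qquad f_0(x)\to1-\gamma^*,\qquad f_0(0)\to1 .$$
*Moreover, $\mathbb EI\to\gamma^*C_M$ and $\mathbb E\phi(\bar p_Y)\to\mathbb E\phi(\gamma^*S)$.*

*Proof.* Put $\theta=K^{-1/2}$ and $t_K=(\log K)/K$. Implied constants depend only on $m,a,\delta,\eta$. Both $\phi$ and $t\log t$ change by $O(t_K)$ when their argument changes by $O(1/K)$.

**Symmetry.** Fix a view $x$ and a class $y$. With positive probability, all views equal $x$ and the observed label is $y$. This event contributes a positive multiple of $\phi(f_y(x))$ to the risk. Hence $R$ is strictly convex and its minimizer is unique.

The minimizer is therefore invariant under simultaneous permutations of the nonzero classes and views. So there are $\gamma,z,z'\in[0,1]$, depending on $K$, such that:

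- for $x\neq0$, the vector $f(x)$ has mass $\gamma$ at $x$, mass $1-\gamma-z$ at $0$, and mass $z/(K-2)$ at each other class;
- the vector $f(0)$ has mass $1-z'$ at $0$, and mass $z'/(K-1)$ at each other class.

**Removing the uniform noise.** For any predictor, let
$$F=\mathbb E\big[\alpha\phi(\bar p_Y)+\zeta\phi(\bar p_0)+I\big].$$
For the second kind of noise, $R=F$. For symmetric noise,
$$R=F-\beta\,\mathbb E\phi(\bar p_Y)+\beta\,\mathbb E\sum_k\phi(\bar p_k).$$
Convexity and monotonicity give $K\phi(1/K)\le\sum_k\phi(\bar p_k)\le K\phi(0)$. Hence $R=F+\beta K\phi(0)+O(t_K)$, uniformly over predictors. In both cases,
$$F(f)\le F(g)+O(t_K)\quad\text{for every predictor } g.\tag{2}$$

**Moving the spare mass to class 0.** For $s\in[0,1]$, define $g^s(x)=se_x+(1-s)e_0$ for all $x$. We compare $f$ with $g=g^\gamma$ on each outcome $(Y,X_1,\dots,X_m)$. Write $\bar g$ for the mean prediction of $g$.

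First, merge every class outside $\{X_1,\dots,X_m\}$ into class $0$. This does not increase $I$. The merged vectors $f(X_j)$ and the vectors $g(X_j)$ are supported on a common set of at most $m+1$ classes. They differ by at most $m/(K-2)$ in each coordinate. Therefore
$$I(g)\le I(f)+O(t_K).\tag{3}$$

Second, if $Y\ne0$ then $|\bar p_Y-\bar g_Y|\le1/(K-2)$. So $\phi(\bar p_Y)=\phi(\bar g_Y)+O(t_K)$.

Third, $\bar g_0\ge\bar p_0$ always, and $\mathbb E[\bar g_0-\bar p_0\mid Y=0]=\delta z+(1-\delta)z'$.

Since $|\phi'|\ge\log(1+a)$, the second and third facts give
$$F(f)-F(g)\ge\alpha\theta\log(1+a)\big(\delta z+(1-\delta)z'\big)+\mathbb EI(f)-\mathbb EI(g)-O(t_K).$$
Combining this with (2) and (3) yields
$$z,z'=O(t_K/\theta)\to0,\qquad\mathbb EI(f)-\mathbb EI(g)\to0,\qquad F(g^\gamma)\le F(g^{\gamma^*})+O(t_K).\tag{4}$$

**The limit.** With probability $1-O(\theta)$, we have $Y\ne0$ and the views different from $Y$ are distinct and nonzero. Let $S$ be the fraction of views equal to $Y$. On this event, the predictor $g^s$ has
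$$\bar g_Y=sS,\qquad\bar g_0=1-s,\qquad I=s\big(S\log(1/S)+(1-S)\log m\big).$$
The loss is bounded, so $F(g^s)=Q(s)+O(\theta)$ uniformly in $s$. By (4), $Q(\gamma)\to Q(\gamma^*)$, and hence $\gamma\to\gamma^*$. The remaining claims follow from (4), the second fact above, and the last display. ∎

**Proof of Theorem 1.** Differentiating $Q$ gives
$$Q'(1/2)=C_M-\alpha G_M+\zeta\Lambda .$$
If this is negative, then $\gamma^*>1/2$. By Lemma 1, for large $K$ we have $f_x(x)>1/2$ for all $x$. If it is positive, then $\gamma^*<1/2$, and for large $K$ we have $f_0(x)>1/2$ for all $x$. Taking $\zeta=0$ proves (a) and (b).

For monotonicity in $M$, write $C_M-\alpha G_M=\delta\log m+\mathbb E\chi(S)$, where
$$\chi(s)=-\eta\,s\log s-\alpha\,s\log(s+2a)$$
is concave. The mean of $m+1$ independent Bernoulli variables is the average of its leave-one-out means. By Jensen's inequality, $\mathbb E\chi(S)$ is therefore nondecreasing in $m$.

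Finally, $S\log(1+2a/S)\le S\Lambda+S\log(1/S)$. Hence
$$Q'(1/2)\ge\delta\log m-\big(\alpha(1-\delta)-\zeta\big)\Lambda,\tag{5}$$
which gives the sufficient condition. ∎

**Proof of Remark 1.** Apply Lemma 1 at noise rates $0$ and $\eta$. Let $Q_0$ be the function $Q$ at rate $0$. The two minimizers of $Q$ satisfy $\gamma_0^*>1/2>\gamma_\eta^*$. Since $C_M>0$, the consistency terms tend to $\gamma^*_0C_M>\gamma^*_\eta C_M$. The clean excess risk tends to $Q_0(\gamma^*_\eta)-Q_0(\gamma^*_0)>0$. ∎

### A.2 The Upper Bound

For $v\in[0,1]$, let $U_v(t)=t^{1-v}(a+t)^v$. This function is concave and increasing on $[0,\infty)$, and $U_v(t)\ge t$.

Put $\nu=\beta\log(1+2a(K-1))$ for symmetric noise and $\nu=\eta\Lambda$ for bounded noise. In both cases, every example of class $y$ satisfies $w_y\Lambda-\nu\ge c$ and $w_y\le\bar w$.

**Lemma 2.** *Let $w$ be the noise vector of an example of class $y$. If $z\ge1/2$, $z_l\ge0$ and $\sum_{l\ne y}z_l\le z$, then $\sum_{l\ne y}U_{w_l}(z_l)\le ze^\nu$.*

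*Proof.* For symmetric noise, concavity and monotonicity bound the sum by
$$(K-1)\,U_\beta\Big(\frac z{K-1}\Big)=z\Big(1+\frac{a(K-1)}z\Big)^\beta\le ze^\nu .$$

For bounded noise, note that $U_v(t)-t$ is concave and nonnegative on $[0,\infty)$, so it is nondecreasing. Thus
$$U_{w_l}(z_l)-z_l\le U_{w_l}(z)-z\le z(e^{w_l\Lambda}-1).$$
Sum over $l\ne y$ and use $\sum_{l\ne y}(e^{w_l\Lambda}-1)\le e^{\eta\Lambda}-1$. ∎

**Proof of Theorem 2.** We push every insufficiently confident prediction towards the Bayes class. This cannot lower the risk of a minimizer, which limits how many such predictions there are.

**The perturbation.** Let $h$ be a Bayes classifier. Call a view $x$ *weak* if $f_{h(x)}(x)\le1/2$. For weak $x$, let $r(x)$ be the distribution $f(x)$ conditioned on the classes other than $h(x)$. For $0\le\tau<1/4$, put
$$f^\tau(x)=f(x)+\tau\big(e_{h(x)}-r(x)\big).$$
For all other views, put $f^\tau(x)=f(x)$. Then $f^\tau$ is a predictor.

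For $\tau>0$, every coordinate that varies with $\tau$ is positive, so $R(f^\tau)$ is differentiable there. It is also convex in $\tau$ and minimal at $\tau=0$. Hence
$$\frac{d}{d\tau}R(f^\tau)\ge0\qquad(0<\tau<1/4).\tag{6}$$

**The derivative on one outcome.** Fix an example with class $y$ and noise vector $w$, and fix its views. Write
$$p_j=f^\tau(X_j),\qquad h_j=h(X_j),\qquad s_j=p_{j,h_j},\qquad u_l=U_{w_l}(\bar p_l).$$
The loss averaged over the observed label is $\ell=\sum_lw_l\phi(\bar p_l)+I$. Whenever $p_{j,l}>0$,
$$m\frac{\partial\ell}{\partial p_{j,l}}=\log\frac{p_{j,l}}{\bar p_l}-w_l\log\Big(1+\frac a{\bar p_l}\Big)=\log\frac{p_{j,l}}{u_l}.$$
So $m\,d\ell/d\tau=\sum_{j\text{ weak}}D_j$, where, with $r_j=r(X_j)$,
$$D_j=\log\frac{s_j}{u_{h_j}}+\sum_{l:\,r_{j,l}>0}r_{j,l}\log\frac{u_l}{(1-s_j)r_{j,l}}\ \le\ \operatorname{logit}s_j-\log\frac{u_{h_j}}{\sum_{l\ne h_j}u_l}.\tag{7}$$
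The inequality is Jensen's, and $\operatorname{logit}s=\log\frac s{1-s}$.

Call an index $j$ *good* if $h_j=y$, and *bad* otherwise. Let $b$ be the number of bad indices and $n$ the number of good weak indices. Every weak index has $0<s_j\le1/2+\tau$.

**Bad weak indices.** We have $u_{h_j}\ge\bar p_{h_j}\ge s_j/m$ and $1-s_j\ge1/2-\tau$. Lemma 2 with $z=1$, together with $c>0$, gives
$$\sum_lu_l\le(1+a)^{w_y}+e^\nu\le2e^{w_y\Lambda}.$$
So (7) implies
$$D_j\le\log(4m)+\bar w\Lambda+O(\tau).\tag{8}$$

**Good weak indices.** Suppose $n\ge1$. Let $\sigma\in(0,1/2]$ be the mean of $\min\{s_j,1/2\}$ over these indices. Since logit is concave on $(0,1/2]$,
$$\sum_{j\text{ good weak}}\operatorname{logit}s_j\le n\operatorname{logit}\sigma+O(\tau).$$

Put $\rho=1-b/m>0$. Good indices that are not weak have $s_j>1/2\ge\sigma$. Hence $\bar p_y\ge\rho\sigma$. Since $\rho\sigma\le1/2$, monotonicity of $U_{w_y}$ and Lemma 2 give
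$$u_y\ge\rho\sigma\,e^{w_y\Lambda},\qquad\sum_{l\ne y}u_l\le(1-\rho\sigma)e^\nu .$$
So the last logarithm in (7) is at least $\operatorname{logit}(\rho\sigma)+c$. Moreover,
$$\operatorname{logit}\sigma-\operatorname{logit}(\rho\sigma)=\log\Big(1+\frac{1-\rho}{\rho(1-\sigma)}\Big)\le\frac{2b}{m-b}.$$
Using $n\le m-b$, we obtain
$$\sum_{j\text{ good weak}}D_j\le-nc+2b+O(\tau).\tag{9}$$
This also holds when $n=0$.

**Conclusion.** By (8), (9) and $2+\log4<4$,
$$m\frac{d\ell}{d\tau}\le-nc+b(\log m+4+\bar w\Lambda)+O(\tau).$$
We have $\mathbb Eb=m\varepsilon$ and $\mathbb En=m\Pr[h(X)=Y,\ f_Y(X)\le1/2]$. Take expectations, apply (6), and let $\tau\to0$. This gives
$$c\,\Pr[h(X)=Y,\ f_Y(X)\le1/2]\le(\log m+4+\bar w\Lambda)\,\varepsilon .$$
Every error has $f_Y(X)\le1/2$. Adding the probability $\varepsilon$ that $h(X)\ne Y$ completes the proof. ∎

### A.3 The Worst-Case Error

**Proof of Corollary 1.** The upper bounds follow from Theorem 2, since $\beta\log(1+2a(K-1))\to0$.

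For the lower bounds, use the two kinds of noise from A.1. The second kind is bounded noise when $\eta<1/2$. In both cases $P=\log m/((\alpha-\zeta)\Lambda)$, and (5) gives
$$Q'(1/2)\ge\delta\log m-(1-\delta)(\alpha-\zeta)\Lambda .$$
So for every $\delta\in(1/(1+P),1)$, the error on $\mathcal T_K(\delta)$ tends to one. If $\varepsilon>1/(1+P)$, take $\delta=\varepsilon$.

Otherwise, take any such $\delta$. Draw an example from $\mathcal T_K(\delta)$ with probability $\varepsilon/\delta$. With the remaining probability, draw an example of class $0$ that always produces one new view. The two parts share no views, so the minimizer on the old views is unchanged. The Bayes error is at most $\varepsilon$, and the error is at least $\varepsilon/\delta-o(1)$. Let $\delta\downarrow1/(1+P)$. ∎

**Proof of Proposition 1.** Let $w^y$ be the noise vector of class $y$, and put $\ell_y(p)=\sum_lw^y_l\phi(p_l)$. By symmetry, the minimum $\ell^*$ of $\ell_y$ over the simplex does not depend on $y$.

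The minimizer $q$ of $\ell_1$ is unique, and it is interior because $\phi'(0^+)=-\infty$. It has some mass $s$ at class $1$ and equal masses $t$ elsewhere, with $\alpha\log(1+a/s)=\beta\log(1+a/t)$. Hence $1+a/t\ge(1+a)^{\alpha/\beta}$, which gives $t\le(1+a)^{1-\alpha/\beta}$. By the hypothesis,
$$1-s=(K-1)t<\frac1{4m}.$$

Put $V=\log m/(110\,\alpha\phi(0))$. For small $\xi>0$, take two views and three types of examples:

1. With probability $\xi$, the class is $1$. Each view is $2$ with probability $1/m$, and $1$ otherwise.
2. With probability $\xi V/m$, the class is $2$ and every view is $2$.
3. With the remaining probability, the class is $1$ and every view is $1$.

Then $0<\varepsilon\le\xi/m$. Comparing a minimizer $f$ with the constant predictor $q$ gives
$$\mathbb E\big[\ell_Y(\bar p)-\ell^*\big]+\mathbb EI\le\frac{\xi V}m\,\alpha\phi(0).\tag{10}$$
Both integrands are nonnegative. The examples of type 3 therefore force $f(1)\to q$ as $\xi\to0$. Fix $\xi$ so small that $1-f_1(1)\le1/(4m)$.

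An example of type 1 has exactly one view equal to $2$ with probability $(1-1/m)^{m-1}\ge1/e$. On that event, $\bar p=(f(2)+(m-1)f(1))/m$ and $I\ge D_{\rm KL}(f(2)\Vert\bar p)/m$. So (10) gives
$$D_{\rm KL}(f(2)\Vert\bar p)\le eV\alpha\phi(0)<\frac{\log m}{40}.\tag{11}$$

Suppose that $x=1-f_1(2)\ge1/2$. Then $\bar x=1-\bar p_1\le x/m+1/(4m)\le3x/(2m)$. Merge all classes other than $1$, and use $(1-x)\log\frac{1-x}{1-\bar x}\ge\bar x-x$. Since $\log u-1+1/u$ is increasing for $u\ge1$,
$$D_{\rm KL}(f(2)\Vert\bar p)\ge x\Big(\log\frac x{\bar x}-1+\frac{\bar x}x\Big)\ge\frac12\Big(\log\frac{2m}3-1+\frac3{2m}\Big)\ge\frac{\log m}{40}.$$
The last inequality holds at $m=2$, and the difference of its two sides increases for $m\ge2$. This contradicts (11).

Hence $f_1(2)>1/2$, and every example of type 2 is misclassified. So $\operatorname{err}(f)\ge\xi V/m\ge V\varepsilon$. ∎

### A.4 Connection to Robust Losses

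**Proof of Theorem 3(a).** Put $\sigma=\psi(3/4)>0$. Choose $\xi\in(0,1/2)$ with $\psi(1-2\xi)\le\sigma/16$. Then choose $\theta\in(0,1/2]$ with $\theta\psi(\xi)\le\sigma/16$. These constants depend only on $\psi$. Put $\delta=16\sigma\alpha/\lambda$, and take $\eta$ so close to one that $\delta\le1/2$.

The task has two views. Class $1$ has probability $1-\theta$, and each of its views is $2$ with probability $\delta$ and $1$ otherwise. Class $2$ has probability $\theta$ and always gives view $2$. Thus $0<\varepsilon\le\delta$.

With $\Psi(f)=\mathbb E\psi(f_Y(X))$, the noisy risk is
$$(\alpha-\beta)\Psi(f)+\beta\,\mathbb E\sum_k\psi(f_k(X))+\lambda\,\mathbb EI .$$
By convexity, the middle term is at least $\beta K\psi(1/K)$.

Compare a minimizer $f$ with the constant predictor $(1-2\xi)e_1+\xi e_2+\xi\mathbf 1/K$. That predictor has $\Psi\le\sigma/8$ and $I=0$, and its middle term is at most $\beta K\psi(\xi/K)$. Now $\beta K\le2$, and
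$$\psi(\xi/K)-\psi(1/K)\le\log(1/\xi)\sup_{t\le1/K}t|\psi'(t)|\to0 .$$
So for large $K$,
$$(\alpha-\beta)\Psi(f)+\lambda\,\mathbb EI<(\alpha-\beta)\sigma/4.\tag{12}$$
Since $\Psi(f)\ge\psi(f_1(1))/4$, this gives $f_1(1)>3/4$.

Suppose $f_1(2)\le1/2$. Then $f(1)$ and $f(2)$ are each at total variation distance at least $1/8$ from their midpoint. By Pinsker's inequality, their equal-weight Jensen-Shannon divergence is at least $1/32$.

The vector $\bar p$ is the average of the midpoints $(p_i+p_j)/2$ over pairs $i<j$. By concavity of $H$, the value $\mathbb EI$ is at least the expected Jensen-Shannon divergence of $p_1$ and $p_2$. Since $\Pr[X_1\ne X_2]\ge\delta/2$, we get
$$\lambda\,\mathbb EI\ge\lambda\delta/64=\alpha\sigma/4,$$
which contradicts (12).

So class $2$ is always misclassified, and $\operatorname{err}(f)/\varepsilon\ge\theta/\delta$. Take $c_\psi=\theta/(16\sigma)$. ∎

For part (b), let $d(p,q)=\Vert\sqrt p-\sqrt q\Vert_2$. We use the logarithmic Sobolev inequality of Diaconis and Saloff-Coste [18, Theorem A.1]. For a nonnegative function $Z$ on $m$ equally likely points, it states that
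$$\mathbb E[Z\log Z]-\mathbb EZ\log\mathbb EZ\le\frac{\log(m-1)}{1-2/m}\operatorname{Var}\sqrt Z,$$
where the constant is read as $2$ for $m=2$. This constant is at most $2+\log m$. Applying the inequality to each coordinate gives, for every probability vector $p$,
$$I\le(2+\log m)\,\frac1m\sum_jd(p_j,p)^2 .\tag{13}$$

**Lemma 3.** *Assume the hypothesis of Theorem 3(b). For a positive probability vector $v$, let $T(v)$ minimize $\sum_kv_k\psi(p_k)$ over the simplex. Put $D=\sqrt\alpha-\sqrt\beta>0$, and let $w^y$ be the noise vector of class $y$. Then:*

*(i) $\sum_kv_k\big(\psi(p_k)-\psi(T_k(v))\big)\ge B^{-3}d(p,T(v))^2$ for every probability vector $p$.*

*(ii) $d(T(v),T(v'))\le2B^3d(v,v')$ for all positive probability vectors $v,v'$.*

*(iii) If $p_k\ge p_y$ for some $k\ne y$, then $d(p,T(w^y))^2\ge D^2/(2B^6)$.*

*Proof.* The hypothesis implies $\psi(0)=\infty$ and $\psi''>0$. So $g=T(v)$ is unique and interior, and $v_k|\psi'(g_k)|=\mu$ does not depend on $k$. Multiplying by $g_k$ and summing shows that $\mu\in[1/B,B]$. Hence
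$$B^{-2}\le g_k/v_k\le B^2 .$$
The function $\kappa(t)=t\psi''(t)/|\psi'(t)|$ also takes values in $[B^{-2},B^2]$.

(i) Since $\sum_kv_k\psi'(g_k)(p_k-g_k)=0$, we may subtract the linear terms from the left side. The function $\psi+B^{-1}\log$ is convex, and $t-1-\log t\ge(\sqrt t-1)^2$. Therefore
$$\psi(p_k)-\psi(g_k)-\psi'(g_k)(p_k-g_k)\ge\frac1B\Big(\frac{p_k}{g_k}-1-\log\frac{p_k}{g_k}\Big)\ge\frac{(\sqrt{p_k}-\sqrt{g_k})^2}{Bg_k}.$$
Multiply by $v_k$ and sum.

(ii) By the implicit function theorem, $T$ is continuously differentiable. Along a smooth path of vectors $v$,
$$\frac{\dot v_k}{v_k}-\kappa(g_k)\frac{\dot g_k}{g_k}=\frac{\dot\mu}\mu .$$
Multiply by $\dot g_k$ and sum, using $\sum_k\dot g_k=0$. By Cauchy-Schwarz,
$$B^{-2}\sum_k\frac{\dot g_k^2}{g_k}\le\sum_k\frac{\dot g_k\dot v_k}{v_k}\le B\Big(\sum_k\frac{\dot g_k^2}{g_k}\Big)^{1/2}\Big(\sum_k\frac{\dot v_k^2}{v_k}\Big)^{1/2}.$$
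So $\sqrt g$ moves at most $B^3$ times as fast as $\sqrt v$. Integrate along the shorter great-circle arc from $\sqrt v$ to $\sqrt{v'}$. This arc stays positive and has length at most $2d(v,v')$.

(iii) The vector $T(w^y)$ has some mass $s\ge\alpha/B^2$ at $y$ and equal masses $t<s$ elsewhere. Moreover,
$$\log\frac\alpha\beta=\log\frac{|\psi'(t)|}{|\psi'(s)|}=\int_t^s\frac{\kappa(u)}u\,du\le B^2\log\frac st .$$
Using $x^{1/B^2}\le1-(1-x)/B^2$ at $x=\sqrt{\beta/\alpha}$, we obtain
$$\sqrt s-\sqrt t=\sqrt s\,\big(1-\sqrt{t/s}\big)\ge D/B^3 .$$
If $p_k\ge p_y$, then $(\sqrt s-\sqrt{p_y})+(\sqrt{p_k}-\sqrt t)\ge\sqrt s-\sqrt t$. So these two coordinates contribute at least $(\sqrt s-\sqrt t)^2/2$ to $d^2$. ∎

**Proof of Theorem 3(b).** Let $q_l(x)=\Pr[Y=l\mid X=x]$. The posterior of the observed label is $v(x)=\sum_lq_l(x)w^l$. Put $g(x)=T(v(x))$ and $g^y=T(w^y)$.

The function $d^2$ is convex in each argument, and $d(w^l,w^y)^2=2D^2$ for $l\ne y$. Also,
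$$\mathbb E[1-q_Y(X)]=\mathbb E\Big[1-\sum_lq_l(X)^2\Big]\le2\varepsilon .$$
Hence $\mathbb E\,d(v(X),w^Y)^2\le4\varepsilon D^2$. By Lemma 3(ii),
$$E_0:=\mathbb E\,d(g(X),g^Y)^2\le16B^6\varepsilon D^2 .$$

The noisy risk of $f$ is $\mathbb E\sum_kv_k(X)\psi(f_k(X))+\lambda\mathbb EI$. Compare a minimizer $f$ with $g$. Lemma 3(i), and (13) with $p=g^Y$, give
$$B^{-3}\,\mathbb E\,d(f(X),g(X))^2\le\lambda\,\mathbb EI(g)\le\lambda(2+\log m)E_0 .$$
By Lemma 3(iii) and the triangle inequality,
$$\frac{D^2}{2B^6}\operatorname{err}(f)\le\mathbb E\,d(f(X),g^Y)^2\le2\big(1+B^3\lambda(2+\log m)\big)E_0 .$$
Substitute the bound on $E_0$. The factor $D^2$, which carries all dependence on $\eta$ and $K$, cancels. ∎
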